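\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\rnd}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\etal}{\emph{et al.}}

\title{A Short Proof of the Regret Bound for Linear Cascading Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user who reads a ranked list often stops at the first item that appeals to them. \emph{Linear cascading bandits} model the problem of learning a good list from such feedback when items are described by features. Zong \etal~proved that the algorithm \texttt{CascadeLinUCB} has regret $\tilde O(Kd\sqrt n)$ over $n$ steps, for lists of length $K$ and $d$ features. We give a short proof of their theorem from first principles, for all of its parameter values and with slightly better constants. The cascade is handled by the formula for the position of the first click. The estimation error is handled by one deterministic inequality for rank-one updates, followed by Markov's inequality. No concentration theorem, Gaussian mixture, or stopping time is used. A few more lines improve the bound to $\tilde O(d\sqrt{Kn})$ for the same algorithm.
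\end{abstract}

\section{INTRODUCTION}

Clicks on a ranked list reveal only part of what a user likes. In the \emph{cascade model} \cite{craswell}, the user reads from the top and leaves after the first click, so nothing is learned about the items below it. \emph{Cascading bandits} \cite{kveton,combes} ask how to find the best list of $K$ items from feedback of this kind.

Zong \etal~\cite{zong} made this problem tractable for large catalogs by letting attraction probabilities depend linearly on $d$ known features. Their main theorem bounds the regret of \texttt{CascadeLinUCB} independently of the number of items. Its proof matches recommended items to optimal ones, expands a difference of products, and compares $K$-th powers of determinants. The hardest step, the confidence bound, rests on the self-normalized martingale theorem of Abbasi-Yadkori \etal~\cite{aps11}, whose own proof uses a Gaussian mixture of supermartingales and a stopping time. Later analyses \cite{lizhang,liu} streamline the first steps and still import the last.

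This paper gives a complete proof in about a page, including the confidence bound. There are three simplifications. First, we write the reward as a sum over the position of the click, after which the regret decomposition is a termwise comparison. Second, we charge each step to one item, the most uncertain of those examined. Third, we show by direct algebra that an observation multiplies a certain potential by at most an affine function of its noise. The expected potential therefore never increases, and Markov's inequality gives the confidence bound. Several ingredients have precedents, which we credit in Section~\ref{sec:related}.

Section~\ref{sec:background} sets up the model. Section~\ref{sec:linear} describes the algorithm, states the results, and outlines the argument. Section~\ref{sec:related} covers earlier work and Section~\ref{sec:conclusions} concludes. The full proofs are in the Appendix.

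Random variables are mostly set in boldface. We write $[n]=\{1,\dots,n\}$, and $\|x\|_M=\sqrt{x\T Mx}$ for a positive-definite matrix $M$.

\section{BACKGROUND}
\label{sec:background}

We use the setting and notation of \cite{kveton,zong}.

\subsection{Cascade Model}

Each item $e$ in a ground set $E=[L]$ has an \emph{attraction probability} $\bar w(e)\in[0,1]$. A \emph{list} $A=(a_1,\dots,a_K)$ consists of $K\le L$ distinct items. If items attract independently with probabilities $w\in[0,1]^E$, then $A$ receives a click with probability
\begin{equation}
f(A,w)=1-\prod_{k=1}^K(1-w(a_k))=\sum_{k=1}^K w(a_k)\prod_{i<k}(1-w(a_i)).
\label{eq:click}
\end{equation}
The $k$-th summand is the probability that the first attractive item is at position $k$. The product form shows that $f$ is nondecreasing in $w$, and that any $K$ items with the largest values of $w$ maximize $f(\cdot,w)$. Let $A^*$ maximize $f(\cdot,\bar w)$.

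\subsection{Cascading Bandits}

The \emph{weights} $\rnd w_t(e)$, for $t\in[n]$ and $e\in E$, are independent Bernoulli variables with means $\bar w(e)$. In step $t$, the agent uses its past observations to choose a list $\rnd A_t=(\rnd a^t_1,\dots,\rnd a^t_K)$. Let $\rnd K_t$ be the first position $k$ with $\rnd w_t(\rnd a^t_k)=1$, or $K$ if there is none. The first $\rnd K_t$ items are \emph{examined}, and the agent sees only their weights. By independence, the \emph{expected cumulative regret} is
\begin{equation}
R(n)=\E\sum_{t=1}^n\big[f(A^*,\rnd w_t)-f(\rnd A_t,\rnd w_t)\big]=\sum_{t=1}^n\E[\rnd\Delta_t],
\qquad \rnd\Delta_t=f(A^*,\bar w)-f(\rnd A_t,\bar w).
\label{eq:regret}
\end{equation}

\section{LINEAR CASCADING BANDITS}
\label{sec:linear}

Every item has a known feature vector $x_e\in\R^d$. As in \cite{zong}, we assume that $\|x_e\|_2\le1$ and $\bar w(e)=x_e\T\theta^*$ for all $e\in E$, where $\theta^*\in\R^d$ is unknown.

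\subsection{Algorithm}

\texttt{CascadeLinUCB} \cite{zong} has parameters $\sigma,c>0$ and starts from $\rnd M_0=I_d$ and $\rnd B_0=0$. Step $t$ runs as follows.
\begin{enumerate}
\item Compute $\bar\theta_{t-1}=\sigma^{-2}\rnd M_{t-1}^{-1}\rnd B_{t-1}$ and, for every item,
$\rnd U_t(e)=\min\{x_e\T\bar\theta_{t-1}+c\|x_e\|_{\rnd M_{t-1}^{-1}},\,1\}$.
\item Let $\rnd A_t$ list the $K$ items with the largest $\rnd U_t(e)$, in decreasing order.
\item Obtain $(\rnd M_t,\rnd B_t)$ from $(\rnd M_{t-1},\rnd B_{t-1})$ by applying, for each examined item $e$ in turn,
\begin{equation}
\rnd M\gets\rnd M+\sigma^{-2}x_ex_e\T,\qquad \rnd B\gets\rnd B+\rnd w_t(e)\,x_e.
\label{eq:update}
\end{equation}
\end{enumerate}
Ties may be broken by any rule that depends only on the past. If the rule is randomized, we condition on its random seed throughout.

\subsection{Analysis and Discussion}

The bounds are stated in terms of
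\[
D=\Big(1+\frac{nK}{d\sigma^2}\Big)^d.
\]

\begin{theorem}
\label{thm:main}
Let $\sigma>0$ and
\begin{equation}
c\ \ge\ \sqrt{\sigma^{-2}\big(\log D+2\log(nK)\big)+\|\theta^*\|_2^2}.
\label{eq:c}
\end{equation}
Then the regret of \texttt{CascadeLinUCB} satisfies
\[
R(n)\le 2cK\sqrt{\frac{n\log D}{\log(1+\sigma^{-2})}}+\frac1K.
\]
\end{theorem}

Theorem~1 of Zong \etal~\cite{zong} assumes $c\ge\sigma^{-1}\sqrt{\log D+2\log(nK)}+\|\theta^*\|_2$ and gives the same bound with $1$ in place of $1/K$. Their assumption implies \eqref{eq:c}, since $\sqrt a+\sqrt b\ge\sqrt{a+b}$. So Theorem~\ref{thm:main} contains their theorem in full.

Appendix~\ref{app:main} gives the proof, which has three parts. Let $\rnd z_t$ be the largest \emph{width} $\|x_e\|_{\rnd M_{t-1}^{-1}}$ among the items examined in step $t$. First, when $\|\bar\theta_{t-1}-\theta^*\|_{\rnd M_{t-1}}\le c$, formula \eqref{eq:click} bounds $\rnd\Delta_t$ by $2cK$ times the conditional mean of $\rnd z_t$. Second, step $t$ multiplies $\det\rnd M$ by at least $1+\sigma^{-2}\rnd z_t^2$, and the determinant never exceeds $D$. Finally, the mean of
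\[
\exp\big(\tfrac12\sigma^2\|\bar\theta_t-\theta^*\|_{\rnd M_t}^2\big)\big/\sqrt{\det\rnd M_t}
\]
is nonincreasing in $t$, so the condition in the first part fails with probability at most $1/(nK)$ in any given step. A failure costs at most $1$ in that step. This is why no bound that is uniform in time is needed.

The argument also avoids a small slip in \cite{zong}. The regret decomposition there drops a factor in $[0,1]$ from realized differences of weights, which can be negative. The slip is harmless, because expectations can be taken first, as in \eqref{eq:regret}.

Charging a step to all of its examined items gives a better dependence on $K$. This refinement is proved in Appendix~\ref{app:sqrt} and plays no role in Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:sqrt}
Theorem~\ref{thm:main} remains true when the factor $2cK$ is replaced by $\max\{2c\sqrt K,1\}$.
\end{theorem}

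For example, let $\sigma=1$ and let $c$ be the right side of \eqref{eq:c}, with a constant upper bound in place of $\|\theta^*\|_2$. Up to logarithmic factors, the two bounds are then $Kd\sqrt n$ and $d\sqrt{Kn}$, for every $n$.

\section{RELATED WORK}
\label{sec:related}

The plan of the proof, optimism followed by a determinant bound on the widths, is the usual one for linear bandits \cite{dani,aps11} and is also that of Zong \etal~\cite{zong}. Li \etal~\cite{li16} studied contextual cascading bandits at the same time as they did. Li and Zhang \cite{lizhang} obtained the rate $\tilde O(d\sqrt{Kn})$ for large $n$ with a regularizer that corresponds to $\sigma^2\ge K$. Liu \etal~\cite{liu} obtained this rate in a general model of triggered arms. These are the closest later analyses, and both rely on the confidence ellipsoid of \cite{aps11}. The rate in Theorem~\ref{thm:sqrt} is thus known, and our addition is an explicit bound for every $\sigma$. Vial \etal~\cite{vial} and Liu \etal~\cite{liu} reduce the dependence on $K$ further with different, variance-aware algorithms.

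Wang and Chen \cite{wang} showed that the cascade reward is Lipschitz when each coordinate is weighted by its probability of examination. Liu \etal~\cite{liu} combine this with monotonicity and an expectation over the observed items. Lemma~\ref{lem:step} follows the same route. It needs only the one-sided case, which we read directly from \eqref{eq:click}.

The potential in our proof is the one produced by the method of mixtures \cite{delapena,aps11}. The work closest to this part is that of Simpson \etal~\cite{simpson}. They prove a one-step bound on its expectation for sub-Gaussian noise, and they absorb the regularization bias into its initial value. The form of the radius \eqref{eq:c} appears in their paper, and we do not claim Lemma~\ref{lem:conf} as a new concentration result. Janz \cite{janz} treats a Bennett version of the potential. For bounded noise, we use the pointwise inequality of Lemma~\ref{lem:rankone} instead. Its algebra is that of the Vovk--Azoury--Warmuth forecaster \cite{vovk,azoury}, and its form is familiar from betting potentials \cite{orabona,mhammedi}. Dani \etal~\cite{dani} tracked the estimation error by a related recursion, together with Freedman's inequality. Deriving concentration from online regression is also an established idea \cite{aps12,chen}.

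\section{CONCLUSIONS}
\label{sec:conclusions}

The regret bound of \texttt{CascadeLinUCB} follows from the first-click formula, the algebra of a single rank-one update, and Markov's inequality. The proof keeps the full range of parameters, slightly improves the constants, and extends to a $\sqrt K$ dependence on the list length. Like the original, it assumes independent attractions and exact linearity. It does not cover the Thompson sampling algorithm of \cite{zong}, and we do not know whether the variance-aware bounds of \cite{vial,liu} have an equally short proof.

\clearpage
\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Proof for Theorem~\ref{thm:main}}
\label{app:main}

\subsection{Notation}

Let $\E_t$ denote expectation given the history $\cH_{t-1}=(\rnd w_1,\dots,\rnd w_{t-1})$, and put
\[
\rnd z_t=\max_{k\le\rnd K_t}\|x_{\rnd a^t_k}\|_{\rnd M_{t-1}^{-1}},
\qquad
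\cE_t=\big\{\|\bar\theta_{t-1}-\theta^*\|_{\rnd M_{t-1}}\le c\big\}.
\]
The history determines $\rnd U_t$, $\rnd A_t$, and whether $\cE_t$ or its complement $\bar\cE_t$ occurs. We use two facts about determinants:
\begin{gather}
\det(M\pm uu\T)=\big(1\pm\|u\|_{M^{-1}}^2\big)\det M\qquad(M\succ0),\label{eq:det}\\
\det\rnd M_t\le\big(\mathrm{trace}(\rnd M_t)/d\big)^d\le D\qquad(t\le n).\label{eq:amgm}
\end{gather}
The first is the rank-one determinant identity. The second is the AM--GM inequality for the eigenvalues, together with $\mathrm{trace}(\rnd M_t)\le d+nK/\sigma^2$.

\subsection{Regret Decomposition}

\begin{lemma}
\label{lem:step}
For every $t\in[n]$, we have $\rnd\Delta_t\le2cK\,\E_t[\rnd z_t]+\mathbf 1\{\bar\cE_t\}$.
\end{lemma}

\begin{proof}
Since $\rnd\Delta_t\le1$, we may assume that $\cE_t$ occurs. Then $|x_e\T\bar\theta_{t-1}-\bar w(e)|\le c\|x_e\|_{\rnd M_{t-1}^{-1}}$ by Cauchy--Schwarz, so
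\begin{equation}
\bar w(e)\le\rnd U_t(e)\le\bar w(e)+2c\|x_e\|_{\rnd M_{t-1}^{-1}}\qquad\text{for all }e\in E.
\label{eq:optimism}
\end{equation}
In particular, $\rnd U_t\in[0,1]^E$. Let $\rnd p_k=\prod_{i<k}(1-\bar w(\rnd a^t_i))$, which is the probability that $k\le\rnd K_t$ given $\cH_{t-1}$. By monotonicity, the choice of $\rnd A_t$, and \eqref{eq:click} with $1-\rnd U_t\le1-\bar w$,
\[
f(A^*,\bar w)\le f(A^*,\rnd U_t)\le f(\rnd A_t,\rnd U_t)\le\sum_{k=1}^K\rnd p_k\,\rnd U_t(\rnd a^t_k).
\]
Subtracting $f(\rnd A_t,\bar w)=\sum_k\rnd p_k\,\bar w(\rnd a^t_k)$ and using \eqref{eq:optimism} gives
\[
\rnd\Delta_t\le\E_t\sum_{k\le\rnd K_t}\big[\rnd U_t(\rnd a^t_k)-\bar w(\rnd a^t_k)\big]\le2cK\,\E_t[\rnd z_t].\qedhere
\]
\end{proof}

\subsection{Worst-Case Bound on $\sum_t\rnd z_t$}

\begin{lemma}
\label{lem:width}
On every sample path, $\sum_{t=1}^n\rnd z_t\le\sqrt{n\log D/\log(1+\sigma^{-2})}$.
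\end{lemma}

\begin{proof}
We have $\rnd z_t\le1$ because $\rnd M_{t-1}\succeq I_d$. The rank-one terms of step $t$ can be added in any order, and by \eqref{eq:det} none of them decreases the determinant. Adding the term of the widest item first, we get
\begin{equation}
\frac{\det\rnd M_t}{\det\rnd M_{t-1}}\ge1+\sigma^{-2}\rnd z_t^2\ge(1+\sigma^{-2})^{\rnd z_t^2},
\label{eq:growth}
\end{equation}
where the last step is Bernoulli's inequality for an exponent in $[0,1]$. Multiplying over $t$ and using \eqref{eq:amgm} gives $\sum_t\rnd z_t^2\le\log D/\log(1+\sigma^{-2})$. Now apply Cauchy--Schwarz.
\end{proof}

\subsection{Bound on $P(\bar\cE_t)$}

For $M\succ0$ and $s\in\R^d$, define the potential
\[
\Phi(M,s)=\exp\big(\tfrac12\|s\|_{M^{-1}}^2\big)\big/\sqrt{\det M}.
\]

\begin{lemma}
\label{lem:rankone}
For any $M\succ0$ and $s,u\in\R^d$, there is a number $\tau$ such that
\[
\Phi(M+uu\T,\,s+\eta u)\le(1+\tau\eta)\,\Phi(M,s)\qquad\text{for all }\eta\in[-1,1].
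\]
\end{lemma}

\begin{proof}
Put $N=M+uu\T$, $v=N^{-1}s$, $b=u\T v$, and $\ell=\|u\|_{N^{-1}}^2$. From $s=Mv+bu$ we get
\[
\|s\|_{N^{-1}}^2=v\T Mv+b^2,\qquad
\|s\|_{M^{-1}}^2=v\T Mv+2b^2+b^2\|u\|_{M^{-1}}^2.
\]
Hence
\[
\|s+\eta u\|_{N^{-1}}^2=\|s\|_{N^{-1}}^2+2\eta b+\eta^2\ell\le\|s\|_{M^{-1}}^2-b^2+2\eta b+\ell.
\]
By \eqref{eq:det}, $\det M=(1-\ell)\det N\le\exp(-\ell)\det N$. The two terms in $\ell$ cancel, leaving
\[
\frac{\Phi(N,s+\eta u)}{\Phi(M,s)}\le\frac{\exp(\eta b)}{\exp(b^2/2)}\le\frac{\cosh b+\eta\sinh b}{\cosh b}.
\]
The last step uses convexity in $\eta\in[-1,1]$ for the numerator, and a termwise comparison of Taylor series for the denominator. Take $\tau=\tanh b$.
\end{proof}

\begin{lemma}
\label{lem:conf}
If \eqref{eq:c} holds, then $P(\bar\cE_t)\le1/(nK)$ for every $t\in[n]$.
\end{lemma}

\begin{proof}
Alongside $\rnd M$ and $\rnd B$, track $\rnd S=\sigma^{-1}\rnd B-\sigma\rnd M\theta^*$. Its value after step $t$ is $\rnd S_t=\sigma\rnd M_t(\bar\theta_t-\theta^*)$. The update \eqref{eq:update} maps $(\rnd M,\rnd S)$ to $(\rnd M+uu\T,\rnd S+\eta u)$, where
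\[
u=x_e/\sigma,\qquad\eta=\rnd w_t(e)-\bar w(e)\in[-1,1].
\]
Go through the positions $k=1,\dots,K$ of each step in order. The history and the weights at earlier positions determine the current $(\rnd M,\rnd S)$, the item $e$ at position $k$, and whether it is examined. Given this information, $\eta$ has mean zero, because the listed items are distinct and the weights are independent. If $e$ is not examined, nothing changes. If it is, Lemma~\ref{lem:rankone} applies with a $\tau$ that is already determined. So no position increases the mean of $\Phi(\rnd M,\rnd S)$, and
\[
\E\,\Phi(\rnd M_{t-1},\rnd S_{t-1})\le\Phi(I_d,-\sigma\theta^*)=\exp\big(\tfrac12\sigma^2\|\theta^*\|_2^2\big).
\]
On $\bar\cE_t$, the bounds \eqref{eq:amgm} and \eqref{eq:c} give
\[
\Phi(\rnd M_{t-1},\rnd S_{t-1})\ge\exp\big(\tfrac12\sigma^2c^2\big)\big/\sqrt D\ge nK\exp\big(\tfrac12\sigma^2\|\theta^*\|_2^2\big).
\]
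The claim follows from Markov's inequality.
\end{proof}

\subsection{Concluding the Proof}

Sum Lemma~\ref{lem:step} over $t$ and take expectations. By \eqref{eq:regret} and Lemmas~\ref{lem:width} and~\ref{lem:conf},
\begin{equation}
R(n)\le2cK\,\E\sum_{t=1}^n\rnd z_t+\sum_{t=1}^nP(\bar\cE_t)\le2cK\sqrt{\frac{n\log D}{\log(1+\sigma^{-2})}}+\frac1K.
\label{eq:final}
\end{equation}
This proves Theorem~\ref{thm:main}.\qed

\section{Proof for Theorem~\ref{thm:sqrt}}
\label{app:sqrt}

Let $\gamma=\max\{2c\sqrt K,1\}$ and $\rnd q_t=\sum_{k\le\rnd K_t}\|x_{\rnd a^t_k}\|_{\rnd M_{t-1}^{-1}}^2$, and redefine $\rnd z_t=\min\{\sqrt{\rnd q_t},1\}$. We check that Lemma~\ref{lem:step} holds with $\gamma$ in place of $2cK$, and that Lemma~\ref{lem:width} holds as stated. The theorem then follows as in \eqref{eq:final}.

For Lemma~\ref{lem:step}, assume $\cE_t$ and put $\delta_k=\rnd U_t(\rnd a^t_k)-\bar w(\rnd a^t_k)\in[0,1]$. Since $1-\rnd U_t(\rnd a^t_i)\le(1-\bar w(\rnd a^t_i))(1-\delta_i)$, formula \eqref{eq:click} gives
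\[
f(A^*,\bar w)\le f(\rnd A_t,\rnd U_t)
\le\sum_{k=1}^K\rnd p_k\big(\bar w(\rnd a^t_k)+\delta_k\big)\prod_{i<k}(1-\delta_i)
\le f(\rnd A_t,\bar w)+\E_t\sum_{k\le\rnd K_t}\delta_k\prod_{i<k}(1-\delta_i).
\]
The last sum equals $1-\prod_{k\le\rnd K_t}(1-\delta_k)$, so it is at most $1$. It is also at most $\sum_{k\le\rnd K_t}\delta_k\le2c\sqrt{K\rnd q_t}$, by \eqref{eq:optimism} and Cauchy--Schwarz. Hence it is at most $\gamma\rnd z_t$, and $\rnd\Delta_t\le\gamma\,\E_t[\rnd z_t]$.

For Lemma~\ref{lem:width}, we use a standard determinant bound for batched updates (see, e.g., \cite{li16}). The matrix $\rnd Q=\rnd M_{t-1}^{-1/2}(\rnd M_t-\rnd M_{t-1})\rnd M_{t-1}^{-1/2}$ has nonnegative eigenvalues $\lambda_j$, which sum to $\sigma^{-2}\rnd q_t$. Therefore
\[
\frac{\det\rnd M_t}{\det\rnd M_{t-1}}=\prod_{j=1}^d(1+\lambda_j)\ge1+\sigma^{-2}\rnd q_t\ge1+\sigma^{-2}\rnd z_t^2.
\]
Since $\rnd z_t\le1$, this gives \eqref{eq:growth}, and the rest of that proof is unchanged.\qed

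\end{document}
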